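# Sort Once, Drop the Last: A Short Proof for Online Packing Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** In an online packing integer program, knapsack constraints with non-negative integer coefficients arrive one at a time, and feasibility is restored by discarding items for good. Assuming that no coefficient exceeds the capacity of its constraint, Fraigniaud, Halldórsson, Patt-Shamir, Rawitz and Rosén (Algorithmica 74:1205–1223, 2016) gave a randomized algorithm that is $2C_{\max}\sqrt{\rho_{\max}}$-competitive against an oblivious adversary. Here $C_{\max}$ is the largest column sum and $\rho_{\max}$ is the largest ratio of load to capacity. We derive this bound, and its finer instance-dependent form, from one first-moment estimate for a simpler algorithm. Under the same assumptions, the estimate improves the ratio to $C_{\max}(1+\sqrt{\rho_{\max}})$ and needs only pairwise independence. We also condense the proof of their upper bound for the dual covering problem, in which $\rho_{\max}$ is known in advance.

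**Keywords** Competitive analysis · Randomized algorithm · Packing integer programs · First-moment method · Team formation

## 1 Introduction

This paper gives a simpler proof of the main packing theorem of Fraigniaud et al. [7]. The theorem concerns ONLINE PACKING INTEGER PROGRAMS (OPIP), the online version of

$$
\max\Big\{\sum_{j=1}^n b_jx_j \;:\; \sum_{j=1}^n a_{ij}x_j\le c_i\ \ \forall i\in[m],\quad x_j\in\{0,\dots,p_j\}\ \ \forall j\in[n]\Big\}. \tag{PIP}
$$

The coefficients $a_{ij}$ are non-negative integers, the *capacities* $c_i$ and *caps* $p_j$ are positive integers, and the *benefits* $b_j$ are non-negative. The algorithm knows $b$ and $p$ and starts from $x=p$. It then sees the constraints one by one, and must satisfy each by lowering variables, which can never be raised again. It is *$\alpha$-competitive* if, on every input fixed in advance of its random choices, its expected benefit is at least $1/\alpha$ times the optimum.

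**Motivation.** OPIP models a congested link on which a frame is useful only if all its packets get through [5,7]. General coefficients allow packets of different sizes, and they account for much of the work in [7]. There, each constraint is first split at random into $c_i$ constraints of capacity one. The analysis then computes survival probabilities exactly, combines them by the Cauchy–Schwarz and Jensen inequalities, and estimates the weight of the collisions in the random instance. Our aim is to show that none of these steps is needed.

**Contribution and Results.** Our algorithm sorts the items once, by a uniform random number divided by the benefit. While a constraint is violated, it drops the last item that takes part in it. Like the algorithm of [7], it knows neither $C_{\max}$ nor $\rho_{\max}$.

The analysis has one lemma, built on two observations. First, if two positive integers have sum greater than $c$, then their product is at least $c$. This bounds the indicator that an item is dropped by a *linear* function of the load ahead of it, so constraints need not be split. Second, it is enough to count an item when its random number is below a threshold $s$. The resulting bound is linear in the item's data, so it can be summed over items with no appeal to convexity. The threshold appears only in the proof, and may therefore depend on the whole instance.

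Assuming $a_{ij}\le c_i$, as in [7], we obtain the ratio $2C_{\max}\sqrt{\rho_{\max}}$ of [7, Corollary 2]. For instances without redundant constraints or unconstrained items, we obtain the instance-dependent bound of [7, Theorem 1], with the same constants. The same lemma gives the better ratio $C_{\max}(1+\sqrt{\rho_{\max}})$. For completeness, we also check that the bounds of [7] follow for its original algorithm by the same summation.

Finally, we condense the proof of the $(2\sqrt{\rho_{\max}}-1)$ upper bound of [7] for online team formation with known $\rho_{\max}$. There the gain is in presentation only. We do not revisit the lower bounds of [7].

**Related Work.** Emek et al. [5] introduced the problem for binary matrices and gave nearly matching upper and lower bounds. We keep the outer frame of [5,7]: fix random priorities biased by benefit, prove one bound using all items and another using an optimal solution, and take their geometric mean. It is remarked in [7] that for binary matrices one can just keep the $c_i$ items of top priority, and our rule is a knapsack version of this.

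We know of no proof for general matrices other than that of [7]. For graphs, Boppana, Halldórsson and Rawitz [2] analyze the algorithm of [5] tightly, again through exact survival probabilities and Cauchy–Schwarz. Our improved constant borrows their idea of treating an optimal solution and its complement separately.

The order we use comes from sequential Poisson sampling [9] and priority sampling [4]. Conditioning on an item being sampled, and then bounding its chance of removal by a first moment, is the standard alteration argument for offline packing; see Bansal et al. [1] and Chekuri, Quanrud and Torres [3]. Those algorithms set their sampling rates from a solution of the linear relaxation, which is unavailable online. Pairwise estimates of this kind for independent sets go back to Luby [8], and Faour et al. [6] use one to approach half of a weighted Caro–Wei bound.

**Paper Organization.** Section 2 fixes notation and assumptions. Section 3 treats packing, and the whole proof of the main theorem is in Sect. 3.1. Section 4 treats team formation, and Sect. 5 concludes.

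## 2 Preliminaries

As in [7], let $C(j)=\sum_i a_{ij}$ and $\rho(i)=\sum_j p_ja_{ij}/c_i$, with maxima $C_{\max}$ and $\rho_{\max}$. For a vector $v$ and an index set $J$, write $v(J)=\sum_{j\in J}v_j$.

The rest of this section concerns OPIP. Replacing item $j$ by $p_j$ copies changes neither maximum, so we take $p_j=1$ and view solutions as sets of items. Let OPT be an optimal one. We assume the following.

1. Each item fits on its own: $a_{ij}\le c_i$ for all $i,j$.
2. No constraint is redundant: $\rho(i)>1$ for all $i$.
3. No item is unconstrained: $C(j)\ge1$ for all $j$.

The first two are standing assumptions of [7]. The third is implicit in its Theorem 1.¹ Assumptions 2 and 3 cost nothing when bounding the competitive ratio, since a redundant constraint is never violated and an unconstrained item is never dropped. We also exclude the trivial case $b=0$.

The *weighted benefit* of constraint $i$ is $wb(i)=\sum_k a_{ik}b_k$. Put

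$$
V=\sum_i wb(i)=\sum_j C(j)b_j,\qquad W=\sum_i\rho(i)\,wb(i).
$$

By Assumptions 2 and 3, $b([n])\le V\le W$.

¹ With the single constraint $x_1+x_2\le1$ and $b=(1,1,6)$, that bound would be 8, while the optimum is 7.

## 3 Online Packing Integer Programs

### 3.1 An Online Algorithm

**Algorithm DL (Drop Last).** Draw $u_1,\dots,u_n$ independently and uniformly from $[0,1]$, and order the items by increasing $u_j/b_j$. When constraint $i$ arrives, repeat the following until it holds: among the remaining items with $a_{ij}>0$, drop the last.

Items of zero benefit go at the end of the order, arranged arbitrarily. Other ties have probability zero. We write $k\prec j$ if $k$ comes before $j$, and DL also denotes the final set of items, which is clearly feasible.

*Example 1* Let $b=(4,1,2,5)$ and $u=(0.8,\,0.1,\,0.6,\,0.25)$, so that $4\prec2\prec1\prec3$. The constraint $3x_1+2x_2+x_3+2x_4\le5$ drops item 3 and then item 1.

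**Analysis.** Give item $j$ the charge $d_j=\sum_i \frac{a_{ij}}{c_i}\,wb(i)$. The fractions $a_{ij}/c_i$ in row $i$ sum to $\rho(i)$ over all items, and to at most 1 over OPT. Hence

$$
d([n])=W,\qquad d(\mathrm{OPT})\le V. \tag{1}
$$

**Lemma 1** *Under Assumption 1, every item $j$ and every $s\in(0,1]$ satisfy*

$$
b_j\Pr[j\in\mathrm{DL}]\ \ge\ s\,b_j-\frac{s^2}{2}\,d_j .
$$

*Proof* We may assume $b_j>0$. Let $L_i=\sum_{k\prec j}a_{ik}$ be the load ahead of $j$ in constraint $i$, counting dropped items too. If constraint $i$ drops $j$, then $a_{ij}+L_i\ge c_i+1$. As $1\le a_{ij}\le c_i$, both summands are at least 1, so $a_{ij}L_i\ge a_{ij}+L_i-1\ge c_i$. Thus, in every outcome,

$$
\mathbf 1[j\notin\mathrm{DL}]\ \le\ \sum_i\frac{a_{ij}}{c_i}\,L_i. \tag{2}
$$

Condition on $u_j\le s$, so that $u_j$ has mean $s/2$. Another item $k$ precedes $j$ when $u_k<u_jb_k/b_j$, which has conditional probability at most $\frac{s}{2b_j}b_k$. Hence $L_i$ has conditional mean at most $\frac{s}{2b_j}wb(i)$, and by (2), item $j$ is dropped with conditional probability at most $\frac{s}{2b_j}d_j$. Since $\Pr[u_j\le s]=s$, we get $\Pr[j\in \mathrm{DL}]\ge s\big(1-\frac{s}{2b_j}d_j\big)$. □

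Summing the lemma gives the bound of [7, Theorem 1].

**Theorem 2** *For unit caps and under Assumptions 1–3,*

$$
\mathbb E[b(\mathrm{DL})]\ \ge\ \max\left\{\frac{b([n])^2}{2W},\ \frac{b(\mathrm{OPT})^2}{2V}\right\}\ \ge\ \frac{b([n])\,b(\mathrm{OPT})}{2\sqrt{WV}} .
$$

*Proof* By Lemma 1, for every set $J$ of items and every $s\in(0,1]$,

$$
\mathbb E[b(\mathrm{DL})]\ \ge\ s\,b(J)-\frac{s^2}{2}\,d(J). \tag{3}
$$

Take $J=[n]$ with $s=b([n])/W$, and then $J=\mathrm{OPT}$ with $s=b(\mathrm{OPT})/V$. Both values of $s$ are at most 1 because $b([n])\le V\le W$. By (1), these choices give the two terms of the maximum. The last expression is their geometric mean. □

**Corollary 3** *Algorithm* DL *is $2C_{\max}\sqrt{\rho_{\max}}$-competitive on* OPIP *instances with $a_{ij}\le c_i$ for all $i,j$.*

*Proof* We have $\sqrt{WV}\le\sqrt{\rho_{\max}}\,V\le\sqrt{\rho_{\max}}\,C_{\max}\,b([n])$. □

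This completes the proof of the main result.

**Remark.** Lemma 1 compares only two random numbers at a time. Hence all our bounds for DL hold when the $u_j$ are uniform and merely pairwise independent.

### 3.2 A Better Constant

Nothing forces us to use the same threshold for all items.

**Theorem 4** *Algorithm* DL *is $C_{\max}(1+\sqrt{\rho_{\max}})$-competitive on* OPIP *instances with $a_{ij}\le c_i$ for all $i,j$.*

*Proof* Let $r=\sqrt{\rho_{\max}}$ and $t=1/(C_{\max}\,r(r+1))$. Sum Lemma 1 over all items, with $s=(r+1)t\le1$ inside OPT and $s=t$ outside it:

$$
\mathbb E[b(\mathrm{DL})]\ \ge\ rt\,b(\mathrm{OPT})+t\,b([n])-\frac{t^2}{2}\Big((r^2+2r)\,d(\mathrm{OPT})+d([n])\Big).
$$

By (1) and $W\le r^2V$, the subtracted term is at most $t^2r(r+1)V=tV/C_{\max}\le t\,b([n])$. What remains is at least $rt\,b(\mathrm{OPT})=b(\mathrm{OPT})/(C_{\max}(r+1))$. □

### 3.3 The Original Algorithm

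Theorem 1 of [7] is stated for the following algorithm, called RP. Item $j$ gets priority $u_j^{1/b_j}$ (zero if $b_j=0$), where the $u_j$ are uniform and mutually independent. Constraint $i$ creates $c_i$ groups, and each item $j$ independently joins $a_{ij}$ of them, chosen uniformly. An item survives if it has the top priority in all its groups.

The two substitutions in Theorem 2 work for RP as well. For this purpose only, we repeat the survival computation of [5,7].

**Proposition 5** *Under the same assumptions, the bounds of Theorem 2 hold for* RP.

*Proof* Fix $j$ with $b_j>0$, and let $X$ be the total benefit of the other items that share a group with $j$. Item $k\neq j$ meets $j$ at constraint $i$ with probability at most $c_i\cdot\frac{a_{ij}}{c_i}\cdot\frac{a_{ik}}{c_i}$, so $\mathbb E[X]\le d_j$. Given the groups and $u_j=u$, item $j$ beats each such $k$ independently with probability $u^{b_k/b_j}$. Given the groups, it therefore survives with probability $\int_0^1u^{X/b_j}\,du=b_j/(b_j+X)$.

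By the AM–GM inequality, $b_j^2/(b_j+X)\ge s\,b_j-s^2(b_j+X)/4$. Taking expectations and summing gives (3) for RP, with $(b(J)+d(J))/2$ in place of $d(J)$. This quantity is still at most $W$ for $J=[n]$ and at most $V$ for $J=\mathrm{OPT}$, so the same substitutions apply. □

## 4 Competitive Team Formation

The covering problem of [7], ONLINE TEAM FORMATION (OTF), is the online version of

$$
\min\Big\{c\cdot y+p\cdot z\;:\;\sum_i a_{ij}y_i+z_j\ge b_j\ \ \forall j,\quad y\in\mathbb N^m,\ z\in\mathbb N^n\Big\}. \tag{TF}
$$

Now $b_j\in\mathbb N$ is a requirement, $p_j\ge0$ is a penalty and $c_i>0$ is a cost. The rows arrive online, and $y_i$ is fixed when row $i$ arrives. We assume, as in [7], that $r=\sqrt{\rho_{\max}}\ge1$ is known in advance.

Let $f(y)=\sum_jp_j\min\{b_j,\sum_ia_{ij}y_i\}$ be the penalty that $y$ saves, and let $e_i$ be the $i$th unit vector. The gain $f(y+e_i)-f(y)$ lies between $0$ and $\sum_jp_ja_{ij}\le r^2c_i$. It does not increase as $y$ grows, because $\min\{b_j,\cdot\}$ is concave.

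**Algorithm THRESHOLD [7].** Start from $y=0$. When row $i$ arrives, set $y_i$ to the largest integer $v\ge0$ with $f(y+ve_i)-f(y)\ge r\,v\,c_i$. Let $z$ be the requirement left uncovered at the end.

The following is [7, Theorem 3]. The estimates are essentially those of [7], but stating them for $f$ removes the accounting for individual elements.

**Theorem 6** *Given $r=\sqrt{\rho_{\max}}\ge1$, the output $(y,z)$ of* THRESHOLD *satisfies*

$$
c\cdot y+p\cdot z\ \le\ (2r-1)\,c\cdot y^*+p\cdot z^*
$$

*for every feasible $(y^*,z^*)$. In particular,* THRESHOLD *is $(2\sqrt{\rho_{\max}}-1)$-competitive.*

*Proof* Summing the rule over all rows gives $c\cdot y\le f(y)/r$, and the upper bound on gains gives $f(y^*)\le r^2\,c\cdot y^*$. By the maximality of $v$, one more copy of row $i$ would have gained less than $rc_i$ on arrival, and it gains no more later. Adding $y^*$ to $y$ one copy at a time thus shows that $f(y^*)\le f(y+y^*)\le f(y)+r\,c\cdot y^*$. Since $p\cdot z=p\cdot b-f(y)$ and $p\cdot z^*\ge p\cdot b-f(y^*)$,

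$$
\begin{aligned}
c\cdot y+p\cdot z-p\cdot z^*
&\le \frac{f(y)}r+f(y^*)-f(y)\\
&=\frac{f(y^*)}r+\Big(1-\frac1r\Big)\big(f(y^*)-f(y)\big)\ \le\ (2r-1)\,c\cdot y^*.
\end{aligned}
$$

□

## 5 Conclusion

The packing guarantee of [7] follows from one pointwise inequality, (2), and linearity of expectation. The integrality of the constraints is used to derive (2), and it is also why the bound is stated in terms of column sums. It would be interesting to know whether an equally short argument can replace $C_{\max}$, up to a constant factor, by the largest number of non-zero entries in a column.
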